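\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title{The dimension cost of R\'enyi entropy vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linden, Mosonyi and Winter proved that for $\alpha\neq0,1$ the $\alpha$-R\'enyi entropies of the marginals of an $n$-party quantum state obey no homogeneous inequality beyond non-negativity, provided the local dimensions are unrestricted. We ask how large the local systems have to be.

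For $0<\alpha<1$, $n\ge2$, $s\ge1$ and $0<\eps\le\frac12$, approximating every vector with entries in $[0,s]$ to within $\eps$ takes $n\bigl(s+\frac{1}{1-\alpha}\log\frac1\eps\bigr)$ qubits per party, up to an additive constant depending on $n$ and $\alpha$. The lower bound comes from dimension-dependent monogamy inequalities. Together with weak subadditivity, these describe all attainable vectors up to a factor of two in the number of qubits, and an additive term depending on $n$, $\alpha$ and the accuracy. For $\alpha>1$, weak subadditivity alone describes the attainable vectors in any local dimensions, up to an error depending only on $n$ and $\alpha$.

For probability distributions and $0<\alpha<1$, the closure of the set of entropy vectors is the whole monotone cone, but reaching it can be exponentially more expensive. For fixed $\alpha$ and even $n$, an explicit vector with entries $O(n)$ needs at least $2^{n/2-1}$ bits per party at accuracy $1/(2n)$, although $O(n^2)$ qubits per party suffice.
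\end{abstract}

\section{Prologue}

The von Neumann entropies of the marginals of a quantum state are tied together by strong subadditivity \cite{LR}. Linden, Mosonyi and Winter \cite{LMW} discovered that such ties disappear for the R\'enyi entropies
\[
 S_\alpha(\rho)=\frac{1}{1-\alpha}\log\Tr\rho^\alpha .
\]
If $0<\alpha<1$, every non-negative vector indexed by the non-empty subsets of $n$ parties is a limit of entropy vectors. If $\alpha>1$, every such vector is at bounded distance from an entropy vector. For probability distributions, monotonicity is the one additional homogeneous constraint.

These theorems let the local dimensions grow freely. To approximate a vector with entries in $[0,s]$ to within $\eps$ for $\alpha<1$, the construction of \cite{LMW}, with the error estimate given there, spends about $n2^{n-1}\Lambda$ qubits per party, where
\begin{equation}\label{eq:Lambda}
 \Lambda:=s+\frac{1}{1-\alpha}\log\frac1\eps .
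\end{equation}
The evident lower bound is about $s$. In this paper we find how far the constructions can be compressed, and which inequalities prevent further compression. The three settings of \cite{LMW} have very different answers.

For $0<\alpha<1$, we show (theorem~\ref{thm:sharp}) that the optimal number of qubits per party is $n\Lambda$, up to an additive constant depending on $n$ and $\alpha$. The obstruction is monogamy: every state on $AB_1\ldots B_k$ satisfies
\begin{equation}\label{eq:monogamy}
 \sum_{j=1}^k\bigl(S_\alpha(\rho_A)-S_\alpha(\rho_{AB_j})\bigr)\le\log\dim A .
\end{equation}
A general form of \eqref{eq:monogamy} defines a polytope containing all entropy vectors with given local dimensions. Every point of this polytope can be approximated using twice as many qubits, plus an additive term (theorem~\ref{thm:two}). For vectors that depend only on the size of the subset, and equal local dimensions tending to infinity, the polytope is exact (theorem~\ref{thm:page}).

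For $\alpha>1$ there is no such monogamy. In any local dimensions, every non-negative vector that satisfies weak subadditivity is within a dimension-independent error of an entropy vector (theorem~\ref{thm:above}). At this accuracy $\lceil s\rceil$ qubits per party suffice.

For the classical case, it was asked in \cite{LMW} whether the entropy vectors form a cone when $0<\alpha<1$. We show that their closure is the monotone cone (theorem~\ref{thm:cone}). However, the alphabets may have to be doubly exponential in $n$. Split an even number $n$ of parties into pairs, and ask for entropy $s$ on the sets that contain a pair and entropy $0$ on all others. At any fixed accuracy $\eps$ this takes
\[
 2^{q-1}s+O(1)\ \text{ bits per party},\qquad q=\Bigl\lceil \tfrac n2\,4^{-(1-\alpha)\eps}\Bigr\rceil ,
\]
as $s\to\infty$, whereas a quantum state needs only $s+O(1)$ qubits per party (theorem~\ref{thm:stairs}).

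\section{The R\'enyi entropy in bounded dimension}

Logarithms are binary and all spaces are finite-dimensional. We write $S=S_1$ for the von Neumann entropy, $S_0=\log\rank$, and $S_\infty(\rho)=-\log\|\rho\|$. For distributions we write $H_\alpha$ and $H$. The entropies $S_\alpha$ are additive on tensor products and non-increasing in $\alpha$.

The basic inequality involving dimension is the \emph{weak subadditivity} of van Dam and Hayden \cite[Lemma 4.3]{vDH}: for all $\alpha\in[0,\infty]$,
\begin{equation}\label{eq:weak}
 |S_\alpha(\rho_{AB})-S_\alpha(\rho_A)|\le\log\dim B .
\end{equation}
Finer dimension-dependent inequalities are known at $\alpha=2$ for two and three parties \cite{AHK,MKESH}. Without a dimension bound, there is Audenaert's non-homogeneous inequality for $\alpha>1$ \cite{Aud}, and Morelli and Huber have recently determined the closed convex hull of the three-party purity vectors \cite{MH}. At $\alpha=0$, Cadney, Huber, Linden and Winter \cite{CHLW} obtained rank inequalities by filtering one marginal to the maximally mixed state and then applying strong subadditivity. Lemma~\ref{lem:tilt} below adapts that idea to positive orders. R\'enyi entropy as a function of subsystem size has been studied for thermal and chaotic pure states \cite{NWFS,LG}. We know of no earlier determination of the dimension needed in the theorems of \cite{LMW}.

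We now fix notation. Let $n\ge2$, and purify states of the parties $[n]=\{1,\dots,n\}$ by a further party $N=n+1$. Complements $I^c$ are taken in $[N]$. A \emph{profile} is a non-negative function $v$ on the subsets of $[N]$ with $v_\emptyset=0$ and $v_{I^c}=v_I$. It is the same thing as a non-negative vector indexed by the non-empty subsets of $[n]$. The coordinate vectors are denoted $\delta_J$, and all distances between profiles are in the maximum norm.

For $w\in\RR_{\ge0}^N$ put $w(I)=\sum_{i\in I}w_i$, and let $w+c$ have entries $w_i+c$. A pure state \emph{has size $w$} if its local dimensions satisfy $\log d_i\le w_i$. Define
\begin{align*}
 \Sigma_\alpha(w)&:=\bigl\{(S_\alpha(\psi_I))_I:\ \psi\text{ a pure state of size }w\bigr\},\\
 \cL(w)&:=\bigl\{v\text{ a profile}:\ |v_I-v_J|\le w(I\sd J)\text{ for all }I,J\subset[N]\bigr\},
\end{align*}
where $\sd$ is the symmetric difference. By \eqref{eq:weak}, $\Sigma_\alpha(w)\subset\cL(w)$. The \emph{quantum cost} $Q_\alpha(v,\eps)$ is the least $\log d$ such that some state on $(\CC^d)^{\otimes n}$, possibly mixed, has its $\alpha$-entropies within $\eps$ of $v$. The \emph{classical cost} $C_\alpha(v,\eps)$ is defined in the same way with distributions on $[d]^n$. Subscripts on $O(\cdot)$ list the parameters on which the constant depends.

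For an unnormalized vector $\xi$ we also write $\xi_I=\Tr_{I^c}|\xi\rangle\langle\xi|$, so that $\xi_\emptyset=\|\xi\|^2$. The non-zero eigenvalues of $\xi_I$ are the squared singular values of $\xi$, viewed as a matrix across the cut $I:I^c$. For $\psi=\xi/\|\xi\|$ and $\alpha\in(0,1)$,
\begin{equation}\label{eq:ratio}
 S_\alpha(\psi_J)-S_\alpha(\psi_I)=\frac1{1-\alpha}\log\frac{\Tr\xi_J^\alpha}{\Tr\xi_I^\alpha},
\end{equation}
so differences of entropies can be computed without normalizing. As in \cite{LMW}, the symbol $\oplus$ places its summands in orthogonal subspaces, or disjoint alphabets, at every party. Then $\Tr\xi_I^\alpha$ is additive over the summands for $\emptyset\ne I\subset[n]$.

\section{$\mathbf{0<\alpha<1}$}

Fix $\alpha\in(0,1)$. Let $\cB(w)$ be the set of profiles $v$ with the following property: for every $J\subset[N]$ there is $u\in\RR^N$ such that
\begin{equation}\label{eq:balanced}
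 0\le u_i\le w_i,\qquad u(J)=u(J^c),\qquad v_J-v_I\le u(I\sd J)\quad\text{for all }I\subset[N].
\end{equation}
This is a polytope. Without the balance condition $u(J)=u(J^c)$ it would be $\cL(w)$. We begin by showing that it contains all entropy vectors of size $w$.

\begin{lemma}\label{lem:tilt}
Let $\rho$ be a state of a set $X$ of parties, with local dimensions $d_j$, and let $\sigma=\rho^\alpha/\Tr\rho^\alpha$. Then
\begin{equation}\label{eq:tilt}
 S_\alpha(\rho)-S_\alpha(\rho_L)\le S(\sigma)-S(\sigma_L)\qquad\text{for all }L\subset X .
\end{equation}
Moreover, there are numbers $0\le u_j\le\log d_j$ with $u(X)\le\log\rank\rho$ such that
\[
 S_\alpha(\rho)-S_\alpha(\rho_{X\setminus K})\le u(K)\qquad\text{for all }K\subset X .
\]
\end{lemma}

\begin{proof}
Let $D(\tau\|\omega)=\Tr\tau(\log\tau-\log\omega)$. For states with the same support, expanding the inequality $D(\tau\|\omega^\alpha/\Tr\omega^\alpha)\ge0$ gives the standard variational bound
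\[
 S_\alpha(\omega)\ge S(\tau)-\frac{\alpha}{1-\alpha}D(\tau\|\omega),
\]
with equality for $\tau=\omega^\alpha/\Tr\omega^\alpha$. Use the equality for $(\sigma,\rho)$ and the inequality for $(\sigma_L,\rho_L)$. Since $D(\sigma_L\|\rho_L)\le D(\sigma\|\rho)$ by data processing \cite{Lin}, we obtain \eqref{eq:tilt}.

For the second claim we use Edmonds' greedy construction \cite{Edm}; compare entanglement combing \cite{YE}. The function $h(L)=\min_{L\subset L'\subset X}S(\sigma_{L'})$ is monotone, with $h(\emptyset)=0$ and $h(X)=S(\sigma)$. It is submodular, by strong subadditivity applied to the minimizing sets. Number the parties of $X$ as $1,2,\dots$ and put $u_j=h([j])-h([j-1])\ge0$. Then $u(X)=S(\sigma)\le\log\rank\rho$, and submodularity gives
\[
 u(L)\le\sum_{j\in L}\bigl(h(L\cap[j])-h(L\cap[j-1])\bigr)=h(L)\le S(\sigma_L).
\]
In particular $u_j\le\log d_j$ and $S(\sigma)-S(\sigma_{X\setminus K})\le u(K)$. Now apply \eqref{eq:tilt}.
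\end{proof}

\begin{proposition}\label{prop:nec}
For every $w$ we have $\Sigma_\alpha(w)\subset\cB(w)$. In particular, \eqref{eq:monogamy} holds.
\end{proposition}

\begin{proof}
Let $v$ be the profile of a pure state $\psi$ of size $w$. Condition \eqref{eq:balanced} is the same for $J$ and $J^c$, so assume $w(J)\le w(J^c)$. Lemma~\ref{lem:tilt}, applied to $\psi_{J^c}$, gives numbers $u_j$, $j\in J^c$, with sum at most $\log\rank\psi_J\le w(J)$. Increase them, keeping $u_j\le w_j$, until their sum is $w(J)$. Put $u_i=w_i$ for $i\in J$. By purity, the lemma and \eqref{eq:weak},
\[
 v_J-v_I=(v_{J^c}-v_{J^c\setminus I})+(v_{I\cup J}-v_I)\le u(I\setminus J)+w(J\setminus I)=u(I\sd J).
\]
To get \eqref{eq:monogamy}, take $J=\{A\}$, sum over $I=\{A,B_j\}$, and use $u(J^c)=u(J)\le\log\dim A$.
\end{proof}

For the converse we use maximally entangled pairs on a complete bipartite graph, as in \cite{LMW}, but with weights adapted to $u$.

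\begin{lemma}\label{lem:net}
Let $\emptyset\ne J\subsetneq[N]$ and $u\in\RR^N_{\ge0}$ with $u(J)=u(J^c)=U$. There is a pure state $\phi$ of size $u$ with the following property. For $I\notin\{J,J^c\}$ put $K=I\sd J$, and write $u(K\cap J)=aU$ and $u(K\setminus J)=bU$ with $a,b\in[0,1]$. Then
\[
 S_\alpha(\phi_J)-S_\alpha(\phi_I)+\frac{N^2}{4}\ \ge\ U(a+b-2ab)\ \ge\
 \max\Bigl\{\tfrac12\min\{u(K),u(K^c)\},\ \min_i u_i\Bigr\}.
\]
\end{lemma}

\begin{proof}
If $U=0$, take a product state. Otherwise put $g_{ij}=u_iu_j/U$ for $i\in J$ and $j\in J^c$, and let $i$ and $j$ share a maximally entangled state of Schmidt rank $\lfloor2^{g_{ij}}\rfloor$. The product $\phi$ of these states has size $u$. An edge $ij$ fails to cross the cut $I:I^c$ exactly when it crosses $K:K^c$. So $S_\alpha(\phi_J)-S_\alpha(\phi_I)$ is the sum of $\log\lfloor2^{g_{ij}}\rfloor\ge g_{ij}-1$ over the edges crossing $K:K^c$. There are at most $N^2/4$ of them, and their $g_{ij}$ add up to $U(a(1-b)+b(1-a))$. This is the first inequality.

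If $a+b\le1$, then $2ab\le(a+b)^2/2\le(a+b)/2$, so $U(a+b-2ab)\ge u(K)/2$. If $a+b\ge1$, the same argument for $(1-a,1-b)$ gives the bound $u(K^c)/2$.

Finally, $U(a+b-2ab)=(1-b)\,u(K\cap J)+b\,u(J\setminus K)$. This is at least $\min_iu_i$ if $K$ splits $J$ into two non-empty parts, and by symmetry the same holds if $K$ splits $J^c$. As $K\ne\emptyset,[N]$, the remaining cases are $K=J$ and $K=J^c$, where the value is $U$.
\end{proof}

The states for different cuts will be combined by a weighted direct sum. This costs only $n$ further qubits per party. For $0<\eps\le1$ put
\[
 \gamma:=\frac1{1-\alpha}\log\frac{2^N}{(1-\alpha)\eps}.
\]

\begin{lemma}\label{lem:glue}
Let $v$ be a profile and $\mu\in\RR$. Suppose that for each $J\subset[n]$ with $v_J>0$ there is a pure state $\phi^J$ of size $w$ such that
\begin{equation}\label{eq:margin}
 S_\alpha(\phi^J_J)-S_\alpha(\phi^J_I)\ge v_J-v_I+\mu\qquad\text{for all }I\subset[n],\ I\ne J,
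\end{equation}
including $I=\emptyset$.
\begin{itemize}
\item[(a)] If $\mu\ge\gamma$, then $v$ is within $\eps$ of $\Sigma_\alpha(w+n)$.
\item[(b)] If $\mu=-\eta\le0$, then $v$ is within $\eps$ of $\Sigma_\alpha\bigl(w+n(\eta+\gamma+2)\bigr)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $z_I=2^{(1-\alpha)v_I}\ge1$ and $\theta=2^{-(1-\alpha)\gamma}$. Define $t_J$ by $t_J^\alpha\Tr(\phi^J_J)^\alpha=z_J-1$. By \eqref{eq:margin},
\[
 t_J^\alpha\Tr(\phi^J_I)^\alpha\le\theta z_I\qquad(I\ne J).
\]
The case $I=\emptyset$ gives $t_J\le\theta^{1/\alpha}\le\theta$, so $t:=\sum_Jt_J\le2^n\theta=(1-\alpha)\eps/2$. The state
\[
 \psi=\sqrt{1-t}\,|0\rangle^{\otimes N}\oplus\bigoplus_J\sqrt{t_J}\,\phi^J
\]
has at most $2^n$ summands, hence size $w+n$. For $\emptyset\ne I\subset[n]$,
\[
 \Tr\psi_I^\alpha=(1-t)^\alpha+(z_I-1)+\sum_{J\ne I}t_J^\alpha\Tr(\phi^J_I)^\alpha .
\]
As $1-t\le(1-t)^\alpha\le1$, we get $|\Tr\psi_I^\alpha/z_I-1|\le(1-\alpha)\eps/2$. The claim follows from $|\log(1+x)|\le2|x|$ for $|x|\le\frac12$.

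(b) Add to $\phi^J$ a further $\lceil\eta+\gamma\rceil$ Bell pairs between each $i\in J$ and each $j\in J^c$. Each party gains at most $n(\eta+\gamma+1)$ qubits. Every cut other than $J:J^c$ misses at least one of these edges, so \eqref{eq:margin} now holds with $\mu=\gamma$. Apply (a).
\end{proof}

\begin{theorem}\label{thm:two}
Let $0<\alpha<1$ and $0<\eps\le1$, and put $c=n(N^2/4+\gamma+2)$. For every $w$, the set $\Sigma_\alpha(w)$ is contained in $\cB(w)$, and every point of $\cB(w)$ is within $\eps$ of $\Sigma_\alpha(2w+c)$.
\end{theorem}

\begin{proof}
The inclusion is proposition~\ref{prop:nec}. Let $v\in\cB(w)$ and $\emptyset\ne J\subset[n]$, and take $u$ as in \eqref{eq:balanced}. Using \eqref{eq:balanced} for both $I$ and $I^c$ gives $v_J-v_I\le\min\{u(K),u(K^c)\}$, where $K=I\sd J$. So the state of lemma~\ref{lem:net} for the weights $2u$ satisfies \eqref{eq:margin} with $\mu=-N^2/4$. Apply lemma~\ref{lem:glue}(b).
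\end{proof}

For the coordinate vectors, which are the building blocks of \cite{LMW}, we can remove the factor two and find the dependence on $\eps$ as well. For $\emptyset\ne J\subset[n]$ define
\[
 \lambda_J(w):=\min\Bigl\{\min_{i\in[N]}w_i,\ \frac{w(J)}{|J^c|},\ \frac{w(J^c)}{|J|}\Bigr\}.
\]

\begin{theorem}\label{thm:sharp}
For $0<\alpha<1$ and $n\ge2$ there is a constant $c=c(n,\alpha)$ such that the following holds for all $s\ge1$ and $0<\eps\le\frac12$, with $\Lambda$ as in \eqref{eq:Lambda}.
\begin{itemize}
\item[(a)] If $s\delta_J$ is within $\eps$ of $\Sigma_\alpha(w)$, then $\lambda_J(w)\ge\Lambda-c$.
\item[(b)] If $v$ is a profile with entries in $[0,s]$, and $\lambda_J(w)\ge\Lambda+c$ for every $J\subset[n]$ with $v_J>0$, then $v$ is within $\eps$ of $\Sigma_\alpha(w)$.
\end{itemize}
Consequently,
\[
 \sup_{0\le v\le s}Q_\alpha(v,\eps)=n\Bigl(s+\frac1{1-\alpha}\log\frac1\eps\Bigr)+O_{n,\alpha}(1),
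\]
and the single vector $s\delta_{\{1\}}$ already has this cost.
\end{theorem}

\begin{proof}
(a) Let $\psi$ have size $w$ and entropies within $\eps$ of $s\delta_J$. Applying proposition~\ref{prop:nec} to $\psi$ itself would miss the term $\log\frac1\eps$. We first subtract a product vector.

Let $I\notin\{J,J^c\}$, and let $p_1\ge p_2\ge\dots$ be the eigenvalues of $\psi_I$. We have $p_k\le\frac12$ for $k\ge2$. For $x\in[0,1]$ we have $2^x\le1+x$ and $1-2^{-x}\ge x/2$. Hence $S_\alpha(\psi_I)\le\eps$ implies
\begin{equation}\label{eq:tail}
 (1-\alpha)\eps\ge\sum_k(p_k^\alpha-p_k)\ge\frac{1-\alpha}2\sum_{k\ge2}p_k^\alpha,
 \qquad\text{so}\qquad\sum_{k\ge2}p_k^\alpha\le2\eps .
\end{equation}
Since $N\ge3$, at most one of $J$ and $J^c$ is a singleton. So there are $n$ parties $i$ for which \eqref{eq:tail} applies to $I=\{i\}$. Let $\Pi$ project each of these onto a top eigenvector of $\psi_i$. Then $\Pi\psi$ is a product vector of all $N$ parties. Put $\xi=\psi-\Pi\psi$. The union bound for commuting projections gives $\|\xi\|^2\le\sum_i(1-\|\psi_i\|)$, the sum being over these $n$ parties. By \eqref{eq:tail} and the subadditivity of $x\mapsto x^\alpha$,
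\[
 \|\xi\|^{2\alpha}\le2n\eps .
\]

Across any cut, the matrices of $\xi$ and $\psi$ differ by rank at most one. The ordered eigenvalues $p_k'$ of $\xi_I$ and $p_k$ of $\psi_I$ therefore interlace: $p'_{k+1}\le p_k$ and $p_{k+1}\le p'_k$. It follows that
\begin{align*}
 \Tr\xi_I^\alpha&\le2\|\xi\|^{2\alpha}+2\eps\le4N\eps\qquad\text{for }I\notin\{J,J^c\},\\
 \Tr\xi_J^\alpha&\ge\Tr\psi_J^\alpha-1\ge2^{(1-\alpha)(s-1/2)}-1\ge c_\alpha2^{(1-\alpha)s},
\end{align*}
where $c_\alpha=2^{-(1-\alpha)/2}-2^{-(1-\alpha)}>0$. In particular $\xi\ne0$. Take $c\ge\frac1{1-\alpha}\log(4N/c_\alpha)$. By \eqref{eq:ratio}, the profile $y$ of $\xi/\|\xi\|$ satisfies $y_J-y_I\ge\Lambda-c$ for all $I\notin\{J,J^c\}$.

By proposition~\ref{prop:nec}, $y\in\cB(w)$. Let $u$ be as in \eqref{eq:balanced} for $y$ and $J$. The choice $I=J\sd\{i\}$ gives $w_i\ge u_i\ge\Lambda-c$ for every $i$. Hence $w(J)\ge u(J)=u(J^c)\ge|J^c|(\Lambda-c)$, and likewise with $J$ and $J^c$ exchanged.

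(b) We may assume $v\ne0$. Take $c\ge n^2+N^2/4+\frac1{1-\alpha}\log\frac{2^N}{1-\alpha}$, and put $w'=w-n\ge0$. If $v_J>0$, then
\[
 \lambda:=\lambda_J(w')\ge\lambda_J(w)-n^2\ge s+\gamma+N^2/4 .
\]
The number $U=\lambda\max\{|J|,|J^c|\}$ satisfies $|J|\lambda\le U\le w'(J)$ and $|J^c|\lambda\le U\le w'(J^c)$. So we can choose $u$ with $\lambda\le u_i\le w'_i$ and $u(J)=u(J^c)=U$. The state of lemma~\ref{lem:net} then has size $w'$ and satisfies \eqref{eq:margin} with $\mu=\gamma$. Apply lemma~\ref{lem:glue}(a).

For the last claim, (a) with $J=\{1\}$ gives $w_1\ge n(\Lambda-c)$, whatever the size of the purifying party. Conversely, $w_i=n(\Lambda+c)$ for all $i$ meets the hypothesis of (b) for every $J$.
\end{proof}

The polytope is also exact for symmetric profiles. Let $f:\{0,\dots,N\}\to\RR_{\ge0}$ satisfy $f(0)=0$ and $f(k)=f(N-k)$. Call $f$ an \emph{$\alpha$-Page curve} if there are pure states $\psi^{(d)}$ on $(\CC^d)^{\otimes N}$ with $S_\alpha(\psi^{(d)}_I)/\log d\to f(|I|)$ for all $I$ as $d\to\infty$.

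\begin{theorem}\label{thm:page}
For $0<\alpha<1$, such a function $f$ is an $\alpha$-Page curve if and only if
\begin{equation}\label{eq:page}
 f(k)-f(m)\le\frac{m-k}{N-k}\,\min\{k,N-k\}\qquad\text{for all }0<k<m\le N .
\end{equation}
\end{theorem}

\begin{proof}
If $f$ is an $\alpha$-Page curve, the profile $f(|I|)$ lies in the closed set $\cB(1,\dots,1)$. Take $|J|=k$ and average \eqref{eq:balanced} over the sets $I\supset J$ of size $m$. Since $u(J^c)\le\min\{k,N-k\}$, this gives \eqref{eq:page}.

Conversely, assume \eqref{eq:page} and let $v_I=Lf(|I|)$ with $L>0$. For $|J|=k$, apply lemma~\ref{lem:net} with $U=L\min\{k,N-k\}$ and with $u$ constant on $J$ and on $J^c$, so that $u_i\le L$. A set $I$ with parameters $(a,b)$ has size $m=k(1-a)+(N-k)b$. We claim that
\[
 U(a+b-2ab)\ge L(f(k)-f(m)).
\]
For fixed $m$, the admissible $(a,b)\in[0,1]^2$ form a segment of positive slope, along which $a+b-2ab$ is concave. So it suffices to check the boundary of the square. For $a=0$ the claim is \eqref{eq:page} at $(k,m)$, and for $b=0$ it is \eqref{eq:page} at $(N-k,N-m)$; both are trivial if $m=k$. The other two sides follow from the symmetry $(a,b,m)\mapsto(1-a,1-b,N-m)$. Lemma~\ref{lem:glue}(b) now puts $v$ within distance $1$ of the profile of a state with $L+O_{n,\alpha}(1)$ qubits per party. Let $L\to\infty$.
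\end{proof}

For general profiles some loss in theorem~\ref{thm:two} is unavoidable, because of a further inequality.

\begin{proposition}\label{prop:cross}
For $0<\alpha<1$, every state on $ABC$ satisfies
\[
 2S_\alpha(\rho_{AB})-S_\alpha(\rho_{AC})-S_\alpha(\rho_{BC})\le\log(d_Ad_B).
\]
As a consequence, already for $n=3$, the factor $2$ in theorem~\ref{thm:two} cannot be replaced by a number below $3/2$, with any additive constant independent of $w$.
\end{proposition}

\begin{proof}
Let $F$ denote the left-hand side and let $\psi$ purify $\rho$. We use Schur--Weyl duality, as in \cite{CM}. The space $A^{\otimes m}$ is a direct sum of polynomially many isotypic components for the symmetric group, each of multiplicity polynomial in $m$. The same holds for $B^{\otimes m}$. So $\psi^{\otimes m}$ is a sum of polynomially many vectors $\xi=(\Pi_A\otimes\Pi_B)\psi^{\otimes m}$, where $\Pi_A$ and $\Pi_B$ are isotypic projections.

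The function $\xi\mapsto(\Tr\xi_{AB}^\alpha)^{1/\max\{1,2\alpha\}}$ is subadditive, by the triangle inequality for Schatten norms if $2\alpha\ge1$ and by Rotfel'd's inequality otherwise \cite{Bha}. Hence one of the summands has $\Tr\xi_{AB}^\alpha\ge(\Tr\rho_{AB}^\alpha)^m/\mathrm{poly}(m)$. Local projections do not increase the singular values across any cut. By \eqref{eq:ratio}, the state $\chi=\xi/\|\xi\|$ therefore has $F(\chi)\ge mF(\rho)-O(\log m)$.

The marginal $\chi_A$ is permutation invariant and supported in one isotypic component, so $S_0(\chi_A)\le S(\chi_A)+O(\log m)$. The same holds for $\chi_B$. Weak monotonicity of the von Neumann entropy \cite{LR} gives
\begin{align*}
 S_\alpha(\chi_{AB})\le S_0(\chi_A)+S_0(\chi_B)
 &\le S(\chi_{AC})+S(\chi_{BC})+O(\log m)\\
 &\le S_\alpha(\chi_{AC})+S_\alpha(\chi_{BC})+O(\log m).
\end{align*}
Adding $S_\alpha(\chi_{AB})\le m\log(d_Ad_B)$ and letting $m\to\infty$ proves the inequality.

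Now let $N=4$, $w_i=2L$, and take the profile with $v_{\{i\}}=L$ for all $i$, $v_{\{1,2\}}=3L$ and $v_{\{1,3\}}=v_{\{2,3\}}=0$. It lies in $\cB(w)$: use $u=w$ for $J=\{1,2\}$, use $u=(2L,0,L,L)$ for $J=\{1\}$ and symmetrically for the other singletons, and use $u=0$ when $v_J=0$. Any state within $\eps$ of $v$ has $\log(d_1d_2)\ge6L-4\eps=\frac32(w_1+w_2)-4\eps$.
\end{proof}

\section{$\mathbf{1<\alpha\le\infty}$}

Above order one the balance condition disappears. In this section $w_i=\log d_i$ with integers $d_i\ge1$, and $\kappa=2\alpha/(\alpha-1)$, read as $2$ for $\alpha=\infty$. The building block is the familiar fact that a random state is almost maximally entangled across every cut \cite{HLW}. We need it with an absolute constant.

\begin{lemma}\label{lem:random}
For any set $X$ of parties there is a pure state $g^X$ of these parties such that
\[
 S_\infty(g^X_K)\ge\min\{w(K),w(X\setminus K)\}-6\qquad\text{for all }K\subset X .
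\]
\end{lemma}

\begin{proof}
Discard the parties of dimension one, so that the total dimension $d_X$ is at least $2^{|X|}$. Let $G$ have $d_X$ independent standard real Gaussian entries. Across a cut, $G$ is an $a\times b$ matrix with $a\le b$ and $ab=d_X$. Its operator norm exceeds $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{DS}. Take $t=2\sqrt b$. The probability that some cut has norm above $4\sqrt b$ is at most $d_Xe^{-2\sqrt{d_X}}\le e^{-2}$.

Since $\mathbb E\|G\|^4\le3d_X^2$, the Paley--Zygmund inequality gives $\|G\|^2\ge d_X/4$ with probability at least $3/16>e^{-2}$. So for some outcome, every marginal of $G/\|G\|$ has largest eigenvalue at most $64b/d_X=64/a$.
\end{proof}

\begin{theorem}\label{thm:above}
Let $1<\alpha\le\infty$ and $v\in\cL(w)$. Let $\cF$ be a family of $m$ subsets of $[N]$ that includes $\emptyset$. There is a pure state $\psi$ on $\CC^{d_1}\otimes\dots\otimes\CC^{d_N}$ with
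\[
 |S_\alpha(\psi_I)-v_I|\le12+\kappa\log(2m^2)\qquad\text{for all }I\in\cF .
\]
In particular, every point of $\cL(w)$ is within $12+\kappa(2n+1)$ of its subset $\Sigma_\alpha(w)$.
\end{theorem}

\begin{proof}
Let $\phi^J=g^J\otimes g^{J^c}$. Then $S_\alpha(\phi^J_J)=0$, and for every $I$,
\begin{align*}
 S_\alpha(\phi^J_I)+12&\ge\min\{w(I\cap J),w(J\setminus I)\}+\min\{w(I\setminus J),w(J^c\setminus I)\}\\
 &=\min\{w(I),\,w(I^c),\,w(I\sd J),\,w(I^c\sd J)\}\ \ge\ v_I-v_J .
\end{align*}
The last step uses $v\in\cL(w)$, $v_I=v_{I^c}$ and $v_J\ge0=v_\emptyset$.

Let $\|\xi\|_{(I)}$ be the Schatten $2\alpha$-norm of $\xi$ across the cut $I:I^c$. For $I=\emptyset$ it is the Euclidean norm, and for a unit vector it equals $2^{-S_\alpha(\xi_I)/\kappa}$. Put $x_I=2^{-v_I/\kappa}$ and
\[
 \xi=\sum_{J\in\cF}c_Jx_J\phi^J,
\]
with $c_J$ independent and uniform in $[-1,1]$. The triangle inequality gives $\|\xi\|_{(I)}\le m2^{12/\kappa}x_I$.

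The random coefficients prevent cancellation. Fix $I\in\cF$ and all coefficients except $c_I$. Since $\|x_I\phi^I\|_{(I)}=x_I$, any two values of $c_I$ for which $\|\xi\|_{(I)}<x_I/(2m)$ differ by at most $1/m$. So this event has probability at most $1/(2m)$. By the union bound, some choice of coefficients has
\[
 \frac1{2m}\le\frac{\|\xi\|_{(I)}}{x_I}\le m2^{12/\kappa}\qquad\text{for all }I\in\cF .
\]
Divide by the case $I=\emptyset$ and take logarithms to get the claim for $\psi=\xi/\|\xi\|$. For the last statement, let $\cF$ consist of all subsets of $[n]$.
\end{proof}

\begin{remark}
By scaling $v$ and $w$, the theorem shows that for $\alpha>1$ every universally valid homogeneous linear inequality in the $S_\alpha(\psi_I)$ and the $\log d_i$ follows from non-negativity, purity and \eqref{eq:weak}. In particular, the $\alpha$-Page curves are exactly the functions $f$ as above with $|f(k+1)-f(k)|\le1$. For $N=4$, the curve $(0,t,0,t,0)$ thus occurs for all $0\le t\le1$ when $\alpha>1$, and exactly for $0\le t\le\frac13$ when $0<\alpha<1$.

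The theorem also has content when every party is a single qubit. On a family of polynomially many regions, such as the intervals of a chain, each profile in $\cL(1,\dots,1)$ is attained with error $O_\alpha(\log N)$.
\end{remark}

\section{Classical case}

Here all sets are subsets of $[n]$, and $v$ is \emph{monotone} if $v_I\le v_J$ for $I\subset J$. The entropies of a distribution with alphabet sizes $d_i=2^{w_i}$ satisfy
\begin{equation}\label{eq:cl}
 0\le v_{I\cup\{i\}}-v_I\le w_i .
\end{equation}
If an error of order $n$ is tolerated, nothing more is required.

\begin{proposition}\label{prop:cl}
Let $\alpha\in(0,\infty]\setminus\{1\}$, and let $v$ satisfy \eqref{eq:cl}. Some distribution on $[d_1]\times\dots\times[d_n]$ has its $\alpha$-entropies within $n/(1-\alpha)$ of $v$ if $\alpha<1$, and within $n/(1-1/\alpha)$ if $\alpha>1$.

Moreover, if $\alpha<1$, $0<\eps\le1$ and $v$ is monotone with entries in $[0,s]$, then
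\begin{equation}\label{eq:qmono}
 Q_\alpha(v,\eps)\le s+O_\alpha\bigl(n^2+n\log\tfrac1\eps\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Let $V^J$ be uniform on the coordinates in $J$ and constant on the others. In both cases below, the weights $t_J\le2^{-n}$ are specified for $J\ne\emptyset$, and $t_\emptyset$ is the remaining probability.

For $\alpha<1$ take $P=\sum_Jt_JV^J$ with $t_J^\alpha=2^{-n\alpha}2^{(1-\alpha)(v_J-w(J))}$. Keeping only the term $J=I$ gives the first inequality below. Subadditivity of $x\mapsto x^\alpha$ gives the second, and \eqref{eq:cl} the third:
\[
 2^{-n\alpha}2^{(1-\alpha)v_I}\le\sum_xP_I(x)^\alpha\le\sum_J2^{(1-\alpha)(v_J-w(J\setminus I))}\le2^n2^{(1-\alpha)v_I}.
\]
For $\alpha>1$ put $\beta=1-1/\alpha$ and take $P=\sum_Jt_JV^{[n]\setminus J}$ with $t_J=2^{-n-\beta v_J}$. In the same way, now using the triangle inequality,
\[
 2^{-n-\beta v_I}\le\|P_I\|_\alpha\le\sum_J2^{-\beta(v_J+w(I\setminus J))}\le2^{n-\beta v_I},
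\]
and $\|P_I\|_\alpha=2^{-\beta H_\alpha(P_I)}$.

For \eqref{eq:qmono}, take $w_i=\lceil s\rceil$ for $i\in[n]$. Apply lemma~\ref{lem:glue}(b) with $\eta=2n/(1-\alpha)$ and with every $\phi^J$ equal to a purification of $P$.
\end{proof}

From now on $0<\alpha<1$, and $Z_I=\sum_xP_I(x)^\alpha$ for the distribution $P$ under discussion. Inequality \eqref{eq:qmono} says that a quantum state can reduce the error at a price independent of $s$. We next show that a distribution can also reduce it, and then that its price is far higher.

An \emph{upset} $\cU$ is a non-empty family of non-empty sets that is closed under taking supersets. Let $\iota_\cU$ be its indicator, and let $b(\cU)\ge1$ be the number of maximal sets outside $\cU$. We borrow the secret sharing construction of Ito, Saito and Nishizeki \cite{ISN}. For each maximal $K\notin\cU$, draw an independent uniform element of $[M]$ and give it to all parties outside $K$. Call the resulting distribution $R^\cU$. Its marginal on $I$ is uniform on $M^{b(\cU)}$ points if $I\in\cU$, and uniform on at most $M^{b(\cU)-1}$ points otherwise. Let $R^0$ denote a point mass.

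\begin{theorem}\label{thm:cone}
For $0<\alpha<1$, the closure of the set of classical $\alpha$-entropy vectors is the cone of non-negative monotone vectors. If $v$ is monotone with entries in $[0,s]$ and $0<\eps\le1$, then $C_\alpha(v,\eps)\le2^{n-1}\Lambda+O_{n,\alpha}(1)$.
\end{theorem}

\begin{proof}
Put $z_I=2^{(1-\alpha)v_I}$. Decomposing into level sets, write $z-1=\sum_k\tau_k\iota_{\cU_k}$ with fewer than $2^n$ upsets, $\tau_k>0$ and $\sum_k\tau_k\le2^{(1-\alpha)s}$. Let $M$ be the least positive integer with $\theta:=(2^s/M)^{1-\alpha}\le(1-\alpha)\eps/2$, so that $\log M=\Lambda+O_\alpha(1)$. Define $t_k$ by $t_k^\alpha M^{(1-\alpha)b(\cU_k)}=\tau_k$. Then $\sum_kt_k^\alpha\le\theta$, hence $t:=\sum_kt_k\le\theta$. Consider
\[
 P=(1-t)R^0\oplus\bigoplus_kt_kR^{\cU_k}.
\]
For $I\neq\emptyset$, the $k$th summand contributes exactly $\tau_k$ to $Z_I$ if $I\in\cU_k$, and at most $\tau_kM^{\alpha-1}$ otherwise. So $|Z_I-z_I|\le\theta$, and $|H_\alpha(P_I)-v_I|\le\eps$ as in lemma~\ref{lem:glue}. Each alphabet has at most $2^nM^{2^{n-1}}$ letters.
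\end{proof}

The exponential factor in this bound cannot be avoided. For one explicit vector we can find the cost at every accuracy.

\begin{theorem}\label{thm:stairs}
Let $0<\alpha<1$, $n=2r$ and $E_k=\{2k-1,2k\}$. Let $\cU$ consist of the sets that contain some $E_k$. For $\eps>0$ put $q=\lceil r\,4^{-(1-\alpha)\eps}\rceil$. Then, for $s\ge1$,
\[
 C_\alpha(s\iota_\cU,\eps)=2^{q-1}s+O_{n,\alpha,\eps}(1),\qquad
 Q_\alpha(s\iota_\cU,\eps)=s+O_{n,\alpha,\eps}(1).
\]
Moreover, for $\eps=1/(2n)$ and a suitable $s=O_\alpha(n)$,
\[
 C_\alpha(s\iota_\cU,\eps)\ge2^{n/2-1},\qquad Q_\alpha(s\iota_\cU,\eps)=O_\alpha(n^2).
\]
\end{theorem}

\begin{proof}
The quantum upper bounds follow from \eqref{eq:qmono}. The lower bound $Q_\alpha\ge s-2\eps$ follows from \eqref{eq:weak} for the sets $\{1\}\subset E_1$. Put $\theta=4^{-(1-\alpha)\eps}$, so that $q-1<\theta r\le q$.

\emph{Classical lower bound.} Let $P$ on $[d]^n$ have entropies within $\eps$ of $s\iota_\cU$, and write $Z=Z_{[n]}$. Then
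\begin{equation}\label{eq:Z}
 Z\ge2^{(1-\alpha)(s-\eps)},\qquad Z_{E_k}\ge\theta Z,\qquad Z_T\le2^{(1-\alpha)\eps}\quad(T\notin\cU).
\end{equation}
We first find a set of outcomes that carries a fraction of $Z$ independent of $s$ and $d$, and on which each of $q$ pairs determines the whole outcome. For a set $G$ in the support of $P$, write $Z(G)=\sum_{x\in G}P(x)^\alpha$. On the support define
\[
 \pi_k(x)=\Bigl(\frac{P(x)}{P_{E_k}(x_{E_k})}\Bigr)^{1-\alpha}\in(0,1],
 \qquad\text{so that}\qquad\sum_xP(x)^\alpha\pi_k(x)=Z_{E_k}.
\]
Let $\beta=(\theta r-q+1)/(2r)>0$, and let $G$ be the set of $x$ with $\pi_k(x)\ge\beta$ for at least $q$ indices $k$. Outside $G$ we have $\sum_k\pi_k(x)\le q-1+r\beta$. Summing over $k$ and using \eqref{eq:Z},
\[
 \theta rZ\le(q-1+r\beta)Z+rZ(G),\qquad\text{that is,}\qquad Z(G)\ge\beta Z .
\]
By the pigeonhole principle, after renumbering the pairs, there is $G'\subset G$ with $Z(G')\ge2^{-r}\beta Z$ on which $\pi_1,\dots,\pi_q\ge\beta$.

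Put $B=\beta^{-1/(1-\alpha)}$. For $k\le q$, each $x\in G'$ has conditional probability at least $1/B$ given $x_{E_k}$. So at most $B$ points of $G'$ share the same $x_{E_k}$. Join two points of $G'$ if they agree on some $E_k$ with $k\le q$. This graph has maximum degree at most $q(B-1)$, so it has a proper colouring with at most $qB$ colours. Some colour class $A$ therefore satisfies
\[
 Z(A)\ge\frac{\beta}{2^rqB}\,Z,
\]
and on $A$ each of $x_{E_1},\dots,x_{E_q}$ determines $x$.

Let $P'$ be $P$ conditioned on $A$. Restricting to $A$ only decreases the unnormalized marginals, and the normalization cancels in a difference of entropies. So for every $T\notin\cU$, \eqref{eq:Z} gives
\begin{equation}\label{eq:sprime}
 H_\alpha(P')-H_\alpha(P'_T)\ge\frac1{1-\alpha}\log\frac{Z(A)}{Z_T}
 \ge s':=s-2\eps-\frac1{1-\alpha}\log\frac{2^rqB}{\beta}.
\end{equation}
Let $Y=(Y_1,\dots,Y_n)$ have distribution proportional to $(P')^\alpha$, and put $g(T)=H(Y)-H(Y_T)$. By \eqref{eq:tilt}, $g(T)\ge s'$ for all $T\notin\cU$. Since $Y$ takes values in $A$, we have $g(T\cup E_k)=0$ for $k\le q$. Submodularity of Shannon entropy, used as in lower bounds for secret sharing \cite{Csi}, now gives
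\[
 g(T)\ge g(T\cup\{2k-1\})+g(T\cup\{2k\})\qquad(k\le q,\ T\cap E_k=\emptyset).
\]
Start from $T=\emptyset$ and apply this for $k=1,\dots,q$ in turn. The number of terms doubles at each step, and none of the final $2^q$ sets contains a pair. Hence
\begin{equation}\label{eq:double}
 2\log d\ge H(Y_{E_1})=H(Y)=g(\emptyset)\ge2^qs' .
\end{equation}
As $s'=s-O_{n,\alpha,\eps}(1)$, this is the required lower bound.

If $\eps=1/(2n)$, then $\theta\ge1-\eps\ln4\ge1-1/(2r)$. So $q=r$ and $\beta\ge1/(4r)$, and \eqref{eq:sprime} gives $s'=s-O_\alpha(n)$. Choosing $s=O_\alpha(n)$ with $s'\ge1$, we get $\log d\ge2^{r-1}$ from \eqref{eq:double}.

\emph{Classical upper bound.} For each of the $m=\binom rq$ sets $F\subset[r]$ of size $q$, let $\cU_F\subset\cU$ consist of the sets that contain some $E_k$ with $k\in F$. The maximal sets outside $\cU_F$ omit exactly one party from each of these $q$ pairs. So each party receives at most $2^{q-1}$ elements of $[M]$ under $R^{\cU_F}$. Take $M\ge2^{s+\eps}$ and
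\[
 P=(1-t)R^0\oplus\bigoplus_F\frac tm R^{\cU_F}.
\]
The quantity $Z=Z_{[n]}$ is $1$ at $t=0$ and at least $M^{1-\alpha}$ at $t=1$. By continuity we can choose $t$ with $Z=2^{(1-\alpha)(s+\eps)}$.

A set $I\in\cU$ belongs to at least a fraction $q/r\ge\theta$ of the $\cU_F$. Hence $\theta Z\le Z_I\le Z$, which means $|H_\alpha(P_I)-s|\le\eps$. For $I\notin\cU$ we have $Z_I\le1+ZM^{\alpha-1}$. This is at most $2^{(1-\alpha)\eps}$ for a suitable $M$ with $\log M=s+O_{\alpha,\eps}(1)$. The alphabets have at most $1+mM^{2^{q-1}}$ letters, as required.
\end{proof}

\begin{remark}
The classical construction of \cite{LMW} reaches $s\iota_\cU$ with an error of at most $(\log r+1)/(1-\alpha)$. Theorem~\ref{thm:stairs} gives the price of improving that error. One bit per party per unit of $s$ suffices exactly when $\eps\ge\frac{\log r}{2(1-\alpha)}$. Each time $\eps$ drops below one of the values $\frac{\log(r/j)}{2(1-\alpha)}$, $j=1,\dots,r-1$, the rate doubles.
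\end{remark}

\section{Epilogue}

The freedom of R\'enyi entropies found in \cite{LMW} has a cost that depends sharply on the setting. Consider vectors with entries in $[0,s]$, for fixed $n$ and large $s$. For $\alpha>1$, about $s$ qubits per party give every vector up to bounded error. For $0<\alpha<1$, monogamy raises the worst-case cost to about $ns$ qubits, and each further bit of accuracy costs $n/(1-\alpha)$ qubits. For distributions and $0<\alpha<1$, about $s$ bits give every monotone vector up to an error of order $n$. A sufficiently small fixed error, however, requires $2^{\Theta(n)}s$ bits in the worst case, while quantum states reach the same vectors with about $s$ qubits.

Several questions remain. The best factor in theorem~\ref{thm:two} that works for all $n$ lies between $3/2$ and $2$, and we do not have an exact asymptotic description of $\Sigma_\alpha(w)$ for $\alpha<1$. For even $n$, the worst-case classical rate at small error lies between $2^{n/2-1}$ and $2^{n-1}$. Our additive terms grow with $n$, so they leave open the joint behaviour of all $2^n-1$ marginals of $n$ single qubits. Finally, the states behind \eqref{eq:qmono} are built from Bell pairs, and we do not know whether separable states are subject to the exponential lower bound of theorem~\ref{thm:stairs}.

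\end{document}
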